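# Learning Regular Sets One Transition at a Time

Claude

*Autonomous unpublished manuscript*

A short proof is given of Angluin's theorem that the minimum dfa of a regular set can be learned from any minimally adequate Teacher, in time polynomial in its number of states and the length of the longest counterexample. The Learner used in the proof keeps only its current conjecture and has one rule: a transition found to be wrong is moved to the next state in a list. No table, tree, or set of distinguishing experiments is needed. The theorem is also proved for Angluin's unmodified algorithm $L^*$, by a single induction.

## 1. INTRODUCTION

Suppose a clerk must file a document in one of a row of folders. She tries the first folder, and each time the document turns out to be misfiled she moves it one folder along. If it runs off the end of the row, she opens a new folder for it. She need not remember why any folder was wrong, because the position of the document already records that all the earlier ones were.

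Algorithms for learning automata usually do remember why. They store experiments that distinguish their states, and much of their analysis concerns the upkeep of this store. We show that the clerk's method suffices, with states for folders and transitions for documents.

### 1.1. *The Setting*

Let $U$ be an unknown regular set over a fixed known alphabet $A$ of $k$ letters. Put $U(x)=1$ if $x\in U$ and $U(x)=0$ otherwise, and let $\lambda$ be the empty string. A *minimally adequate Teacher* answers a *membership query* $x$ with $U(x)$. It answers a *conjecture*, which is a deterministic finite acceptor (dfa) with a total transition function, with *yes* if the dfa accepts $U$. Otherwise it returns a *counterexample*, which may be any string that the dfa misclassifies.

Let $M_U$ be the minimum dfa for $U$, let $n$ be its number of states, and let $m$ bound the lengths of the counterexamples. The Learner knows neither $n$ nor $m$. Angluin's theorem [1, Theorem 6] says that her Learner $L^*$ halts with a dfa isomorphic to $M_U$, in time polynomial in $m$ and $n$.

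### 1.2. *Discussion*

The theorem may be read as a statement about the learnability of regular sets or as a statement about one algorithm. The later proofs in [7, 8, 10, 13] take the first reading and change the algorithm. So does our main proof, which leads to Theorem 3. Theorem 5 covers the second reading, and includes Angluin's further bound of $n$ conjectures. The two proofs are independent, and neither uses any result of [1].

The simplest earlier proof I know is that of Rivest and Schapire [10], as presented by Worrell [13]. It keeps a set of states and a set of experiments, and compares strings by their outcomes on the experiments. It must show that:

1. states separated by experiments number at most $n$;
2. the states can be extended, still separated, until every successor of a state matches a state;
3. the resulting sets determine an acceptor;
4. a counterexample exposes a wrong transition;
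5. this transition yields a new state and a new experiment that preserve separation.

Our proof keeps step 4 (Lemma 1) and replaces step 1 by the clerk's observation (Lemma 2). The experiments disappear, and steps 2, 3, and 5 go with them. The bound on membership queries has the same order as Angluin's. The price is a quadratic number of conjectures, which the theorem permits.

### 1.3. *Related Results*

Angluin's proof rests on the fact that a closed, consistent observation table determines a unique smallest compatible acceptor. This is also the core of the recent formal verification of $L^*$ [9]. Maler and Pnueli [8] avoid the consistency test by using all suffixes of a counterexample as experiments. Kearns and Vazirani [7] arrange the experiments in a tree. Vaandrager *et al.* [12] store a tree of all observations, and measure progress partly by counting excluded targets of transitions, much as we do. Birkendorf *et al.* [2] learn from fewer than $kn^2$ counterexamples, provided these are the smallest possible.

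The ideas used below have earlier sources. Lemma 1 is the counterexample analysis of Rivest and Schapire [10]; see also [5]. It is an instance of Shapiro's diagnosis method [11], which Angluin applies to grammars with known nonterminals [1, Section 5].

The closest antecedent of our Learner is due to Ishizaka [6]. He infers logic programs for regular sets by Shapiro's method, interpreting each predicate by a string. As I recall his algorithm, it replaces a refuted clause by the clause with the next predicate, and has a separate procedure for supplying missing clauses. I have not been able to recheck these details, and I claim no priority for the stepping rule. What is offered here is a reduction of these ideas to one rule, the same for both kinds of counterexample, from which termination, minimality, and the time bound follow at once.

As for $L^*$ itself, it is known that a counterexample leaves the table not closed or not consistent; see, for example, [3, Lemma 10]. Our Lemma 4 is a form of this observation, proved by following the prefixes of the counterexample as in [7].

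## 2. MAIN RESULT

Write $[x]$ for the state that $M_U$ reaches on the string $x$. Clearly

$$[x]=[y]\quad\text{implies}\quad U(xv)=U(yv)\ \text{ for every string } v. \tag{1}$$

The only result we quote is the uniqueness of the minimum dfa [4, Section 3.4]: *a dfa that accepts $U$ and has at most $n$ states is isomorphic to $M_U$.*

### 2.1. *List Acceptors*

A *list acceptor* $(S,\delta)$ consists of a finite list $S$ of distinct strings, beginning with $\lambda$, and an arbitrary function $\delta\colon S\times A\to S$. It is the dfa with states $S$, initial state $\lambda$, and transition function $\delta$, in which a state $s$ is accepting if and only if $U(s)=1$. Its transition $(s,a)$ is called *wrong* if $[sa]\ne[\delta(s,a)]$.

**LEMMA 1.** *Given a counterexample $t$ to a list acceptor, a wrong transition can be found with $|t|+1$ membership queries.*

To see this, let $t=a_1\cdots a_l$, and let $s_0=\lambda,s_1,\dots,s_l$ be the states that the acceptor visits on $t$. Query the strings

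$$w_i=s_i\,a_{i+1}\cdots a_l,\qquad 0\le i\le l.$$

Then $U(w_0)=U(t)$ is the true classification of $t$, and $U(w_l)=U(s_l)$ is the acceptor's classification. These differ, so $U(w_{i-1})\ne U(w_i)$ for some $i$. The strings $w_{i-1}$ and $w_i$ consist of $s_{i-1}a_i$ and $s_i=\delta(s_{i-1},a_i)$, followed by the same suffix. By (1), the transition $(s_{i-1},a_i)$ is wrong. This proves Lemma 1.

### 2.2. *The Learner $L^{\rm step}$*

The Learner is shown in Fig. 1. To *add the state* $x$ means to put $x$ at the end of $S$, query $U(x)$, and set $\delta(x,b)=\lambda$ for every letter $b$.

```
Start with S empty, and add the state λ.
While the conjecture (S, δ) receives a counterexample:
    Find a wrong transition (s, a) by Lemma 1.
    If δ(s, a) is the last member of S, add the state sa.
    Move δ(s, a) to the next member of S.
Output (S, δ).
```

FIG. 1. The Learner $L^{\rm step}$.

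**LEMMA 2.** *Each string added to $S$ reaches a state of $M_U$ that no earlier member reaches. Hence the members of $S$ are distinct, and there are at most $n$ of them.*

Suppose that $sa$ is about to be added. The target of the transition $(s,a)$ began at the first member of $S$, and has moved one place at a time, only when the transition was found wrong. It has now been found wrong at the last member. So it has been found wrong at every member $s'$ of $S$, which means that $[sa]\ne[s']$ for every such $s'$. This proves Lemma 2.

*Termination of $L^{\rm step}$.* By Lemma 2 there are at most $kn$ transitions, and each can move at most $n-1$ times. Every counterexample moves one. Thus the Teacher says *yes* after at most $kn(n-1)$ counterexamples.

*Correctness of $L^{\rm step}$.* The output accepts $U$ and has at most $n$ states, so it is isomorphic to $M_U$.

*Time analysis of $L^{\rm step}$.* Each new state is one letter longer than an earlier one, so all states have length less than $n$. A pass through the loop traces one counterexample, asks at most $m+2$ membership queries of length less than $m+n$, sets at most $k+1$ values of $\delta$, and writes out a dfa of at most $n$ states. There are at most $kn(n-1)$ passes.

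We have proved the following.

**THEOREM 3.** *For every regular set $U$ and every minimally adequate Teacher for $U$, the Learner $L^{\rm step}$ halts and outputs a dfa isomorphic to $M_U$. Its running time is polynomial in $m$ and $n$.*

### 2.3. *The Learner $L^*$*

We first recall Angluin's algorithm. It keeps two sets of strings $S$ and $E$, both initially $\{\lambda\}$. For any string $x$, let $\operatorname{row}(x)$ be the function $e\mapsto U(xe)$ on $E$. Using membership queries, the algorithm maintains a table of the rows of all strings in $S\cup SA$. It makes the following *repairs* as long as either applies. Their order will not matter.

- The table is *inconsistent* if some $s,s'\in S$ have equal rows although $U(sae)\ne U(s'ae)$ for some $a\in A$ and $e\in E$. The repair adds $ae$ to $E$.
- The table is *not closed* if, for some $s\in S$ and $a\in A$, no member of $S$ has the same row as $sa$. The repair adds $sa$ to $S$.

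When neither applies, $L^*$ conjectures the dfa $M$ whose states are the rows of the members of $S$. The initial state is $\operatorname{row}(\lambda)$, and a row is accepting if its value at $\lambda$ is 1. For $s\in S$, the letter $a$ leads from $\operatorname{row}(s)$ to $\operatorname{row}(sa)$. This target is a state by closedness, and does not depend on the choice of $s$ by consistency.

If the Teacher says *yes*, $L^*$ outputs $M$. If the Teacher returns $t$, then $L^*$ adds all prefixes of $t$, including $t$, to $S$ and resumes its repairs.

**LEMMA 4.** *Adding the prefixes of a counterexample makes the table inconsistent.*

The addition leaves $E$, and hence every row, unchanged. Suppose the enlarged table is consistent. We show by induction that $M$ reaches $\operatorname{row}(u)$ on each prefix $u$ of $t$. This holds for $u=\lambda$.

Suppose it holds for $u$, and let $ua$ be a prefix of $t$. Being a state of $M$, $\operatorname{row}(u)$ equals $\operatorname{row}(s)$ for some $s$ in the old set $S$, so on $ua$ the acceptor reaches $\operatorname{row}(sa)$. Both $s$ and $u$ lie in the enlarged set, so consistency gives $\operatorname{row}(sa)=\operatorname{row}(ua)$, as required.

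Thus $M$ reaches $\operatorname{row}(t)$ on $t$, and accepts $t$ exactly when $U(t)=1$. Then $t$ is not a counterexample. This contradiction proves Lemma 4.

*Termination of $L^*$.* Let $r$ be the number of distinct rows of members of $S$. By (1), $\operatorname{row}(x)$ is determined by $[x]$, so $r\le n$. Initially $r=1$, and enlarging $S$ or $E$ cannot decrease it. Each repair increases $r$, either by separating two equal rows or by adding a new one. So there are at most $n-1$ repairs. By Lemma 4 every counterexample forces a repair before the next conjecture, so there are at most $n-1$ counterexamples.

*Correctness of $L^*$.* The output accepts $U$ and has $r\le n$ states, so it is isomorphic to $M_U$.

*Time analysis of $L^*$.* A repair adds one string to $S$ or $E$, one letter longer than a string already there. A counterexample adds at most $m$ strings of length at most $m$ to $S$. Hence $|E|\le n$ and $|S|\le n+m(n-1)$, and all members of both sets have length less than $m+n$. The table therefore has polynomial size. It is enlarged at most $2n-2$ times, and filling it, searching it for a repair, and constructing $M$ each take time polynomial in its size.

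This gives Angluin's theorem in its literal form.

**THEOREM 5.** *For every regular set $U$ and every minimally adequate Teacher for $U$, the Learner $L^*$ halts after at most $n$ conjectures and outputs a dfa isomorphic to $M_U$. Its running time is polynomial in $m$ and $n$.*

## 3. AN EXAMPLE RUN OF $L^{\rm step}$

Let $U$ consist of the strings over $\{0,1\}$ that end in $11$. The first conjecture has the single state $\lambda$ and rejects everything. Figure 2 shows one possible run. In each line, the strings before the semicolon are in $U$ and those after it are not.

| List $S$ | Counterexample | $w_0,\dots,w_l$ | Wrong transition | New target |
|---|---|---|---|---|
| λ | 011 | 011, 11; 1, λ | (λ, 1) | 1 (added) |
| λ, 1 | 1011 | 1011, 1011, 11, 11; λ | (1, 1) | 1 |
| λ, 1 | 111 | 111, 111, 11; 1 | (1, 1) | 11 (added) |
| λ, 1, 11 | 1111 | 1111, 1111, 1111; 1, 1 | (11, 1) | 1 |
| λ, 1, 11 | 111 | 111, 111, 111; 1 | (11, 1) | 11 |

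FIG. 2. Five counterexamples and the moves they cause.

In the sixth conjecture, the letter 0 leads from every state to $\lambda$. The letter 1 leads from $\lambda$ to 1, from 1 to 11, and from 11 to itself. Only 11 is accepting. This is the minimum dfa for $U$, and the Teacher says *yes*.

## 4. AN OPEN PROBLEM

Number the places in the list from zero. The number of counterexamples used by $L^{\rm step}$ is then exactly the sum, over all transitions, of the places of their final targets. Every state of the output other than $\lambda$ is a target, so this sum is at least $n(n-1)/2$. No Teacher, however helpful, can bring $L^{\rm step}$ below a quadratic number of conjectures. I do not know whether a Learner with an equally short analysis can manage with $O(n)$.
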